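# Limits of the Local Equivalence of Generalized Gauss-Newton Multiple Shooting, Single Shooting and Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full steps and a Generalized Gauss-Newton Hessian, multiple shooting, single shooting and differential dynamic programming (DDP) are known to share their local contraction rate $\kappa$ on smooth problems. We ask how much more they share. Leaving the state dimension free and allowing a least-squares terminal cost, we characterize exactly which pairs of smooth maps occur as the single shooting and DDP iterations near a regular solution. On the same problem, multiple shooting from a feasible guess can be given any smooth second-order memory term. Consequently, for $\kappa=0$ the triples of convergence orders, taken over all horizons, are dense in $[\sqrt2,\infty]\times[2,\infty]^2$, and for $\kappa=1$ each method can be made convergent or unstable independently of the others. Smoothness cannot be dropped either. In a two-stage example whose solution lies on the kinks of squared hinge penalties, any chosen subset of the methods converges linearly from all nearby feasible guesses, while the others are repelled from an open cone of them.

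## I. Introduction

Multiple shooting (MS), single shooting (SS) and differential dynamic programming (DDP) are standard solvers for the discrete-time optimal control problem (OCP)

$$
\min_{x,u}\ \sum_{i=0}^{N-1} l_i(x_i,u_i)+l_N(x_N)\quad\text{s.t.}\quad x_0\text{ given},\quad x_{i+1}=f_i(x_i,u_i), \tag{1}
$$

with $x_i\in\mathbb R^{n_x}$ and $u_i\in\mathbb R^{n_u}$. With a Generalized Gauss-Newton (GGN) Hessian, all three build the same quadratic program (QP). They differ in how they turn its solution into the next iterate.

Baumgärtner, Messerer and Diehl [1] proved that this difference is invisible to first order: at a regular solution of a smooth problem, the three iterations have the same asymptotic contraction rate $\kappa$. This settles the comparison of asymptotic speed when $0<\kappa<1$. It leaves open whether the methods are equally fast when $\kappa=0$ and whether they converge together when $\kappa=1$. It also does not cover solutions on a kink of the squared hinge penalty used in the experiment of [1].

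### A. Contribution & Outline

We prove a converse to the result of [1] and answer these three questions. All methods take full steps.

1. **Converse.** For smooth problems of unrestricted state dimension, a spectral condition and a causality condition are the only restrictions on the SS and DDP maps at a regular solution. The MS iteration from feasible guesses can simultaneously be given any smooth second-order memory term (Theorem 1).
2. **Rate zero.** We determine the closure of the set of attainable triples of R-orders. For each horizon, we also find the best R-order that a one-step error bound for SS guarantees for DDP, and vice versa (Theorem 2).
3. **Rate one.** For smooth problems with positive definite reduced GGN Hessian, local asymptotic stability is shared unless $\kappa=1$ is attained by the eigenvalue $-1$. In that case all eight patterns of convergence and instability occur (Theorem 3).
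4. **Penalties.** At a solution on the kinks of squared hinge penalties, all eight patterns of linear convergence and geometric repulsion occur, although the reduced objective is locally strongly convex (Theorem 4).

Section II fixes the notation and Section III contains the proofs. Section IV discusses the scope, and Section V lists iterates of two explicit examples.

### B. Related Work

The closest work is [1]. That DDP and single shooting steps agree to first order goes back to [2] for exact Hessians; see [3] for the Gauss-Newton setting. Further comparisons are given in [4], [5]. In [6], lifting is shown to change the constant in the quadratic rate of Newton's method. We are not aware of an earlier converse to these comparisons.

Byrd [7] and Yuan [8] gave examples in which reduced Hessian methods converge only two-step superlinearly. The order $\sqrt2$ of multiple shooting arises by the same mechanism. What is new here is the joint range of the three orders.

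Our construction has three known ingredients. Brooks and Maas [9] characterized the vector fields that are gradients of a given function for some metric. Lemma 2 is a local $C^\infty$ version of their result and uses the same algebraic identity. Nash's theorem [10] turns a metric into a Gauss-Newton Hessian, a connection also noted in [11]. Finally, we use the theorem of Whitney and Schwarz on smooth even functions [12], [13].

## II. Optimal Control Problem and Numerical Methods

Each cost in (1) is convex or has the form $\psi(r(\cdot))$ with $\psi$ convex, as in [1, Sec. IV-B]. In the second case its GGN Hessian is $r'^\top\psi''r'$. Except in Section III-E, all functions are smooth, meaning $C^\infty$. Subscripts denote stages, superscripts denote iterations, and $u_{<i}=(u_0,\dots,u_{i-1})$.

At an iterate $(\bar x,\bar u)$, the QP consists of the linearized dynamics and the GGN model of the cost. Its *tail problem* at stage $i$ is its restriction to stages $i,\dots,N$ with $x_i$ given. The first optimal control of the tail problem is an affine function $\pi_i(x_i)$ with gain $K_i$, which the Riccati recursion computes.

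- MS takes the solution of the QP as the next iterate.
- SS takes the controls of that solution and simulates the nonlinear dynamics.
- DDP simulates the nonlinear dynamics with $u_i=\pi_i(x_i)$.

Let $X(u)$ be the simulated states and $\varphi(u)$ the reduced objective. Let $G(u)$ be the Hessian of the QP at $(X(u),u)$ after eliminating the states. The SS and DDP iterates are feasible, so these methods are maps $S$ and $D$ on the controls, with

$$
S(u)=u-G(u)^{-1}\nabla\varphi(u).
$$

We denote their steps by $\Delta=S(u)-u$ and $\delta=D(u)-u$.

We work near a stationary point, shifted to $u^*=0$, with $G(0)\succ0$. It is a *regular solution* if also $H=\nabla^2\varphi(0)\succ0$. The common rate $\kappa$ of [1] is the spectral radius of

$$
J=S'(0)=I-G(0)^{-1}H.
$$

## III. Convergence Analysis

### A. Relations Between the Three Methods

For smooth maps $S,D$ defined near $0$ and fixing $0$, consider the following conditions.

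**(A)** $S'(0)$ is diagonalizable with real eigenvalues smaller than one.

**(B)** $D_i(u)-S_i(u)=B_i(u)[\delta_{<i}]$ for all $i$, where $B_i(u)[\cdot]$ is a vector of quadratic forms whose coefficients are smooth in $u$. In particular, $D_0=S_0$.

**Lemma 1.**

(a) *The SS and DDP maps satisfy (B), and at a regular solution also (A). For arbitrary smooth maps, (B) is symmetric in $S$ and $D$.*

(b) *In terms of $n=x-X(u)$, the MS iteration satisfies*
$$
u^+=S(u)+O(|n|),\qquad n^+=O\big((|\Delta|+|n|)^2\big).
$$

*Proof.* (a) At a regular solution, $G(0)^{-1}H$ is similar to a positive definite matrix, which gives (A).

Let $I_i$ be the ideal of germs of smooth functions of $u$ generated by the entries of $\delta_{<i}$. Condition (B) says that $\delta_i-\Delta_i$ has entries in $I_i^2$. Let $x_i=X_i(u+\delta)$ be the DDP states, $\hat x_i$ the QP states, and $e_i=x_i-\hat x_i$. Then $e_0=0$ and

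$$
\delta_i-\Delta_i=K_ie_i,\qquad e_{i+1}=f_i'(X_i(u),u_i)\,(e_i,K_ie_i)+R_i .
$$

The Taylor remainder $R_i$ is quadratic in $(x_i-X_i(u),\delta_i)$ with smooth coefficients. Since $X_i$ depends only on $u_{<i}$, the entries of $x_i-X_i(u)$ lie in $I_i$. Hence $R_i$ has entries in $I_{i+1}^2$, and by induction $e_i$ has entries in $I_i^2$. This proves (B).

If (B) holds, induction on $i$ shows that $\Delta_{<i}$ also generates $I_i$. This gives the symmetry.

(b) The MS map is smooth. At feasible points its control part is $S$, and its full step is linear in $\Delta$. This gives the first estimate and bounds the full step by $O(|\Delta|+|n|)$. The new gaps $f_i(x_i^+,u_i^+)-x_{i+1}^+$ are Taylor remainders of this step, and they bound $n^+$ up to a constant. ∎

### B. Realizing Prescribed Iterations

We prepare the converse with three lemmas. All identities are meant near the origin.

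**Lemma 2.** *If $S$ satisfies (A), there are a matrix $H_0\succ0$ and a smooth symmetric $G(u)\succ0$ with $G(u)(u-S(u))=H_0u$.*

*Proof.* Write $S'(0)=V\Lambda V^{-1}$ with $\Lambda$ diagonal, and set $G_0=V^{-\top}V^{-1}$ and $H_0=V^{-\top}(I-\Lambda)V^{-1}$. The entries of $v=u-S(u)$ are local coordinates, and $H_0u-G_0v=O(|v|^2)$. So $H_0u-G_0v$ is a sum of terms $2v_jv_kh$ with smooth vectors $h$.

For each such term, add to $G_0$ the matrix

$$
v_j(he_k^\top+e_kh^\top)+v_k(he_j^\top+e_jh^\top)-(h^\top v)(e_je_k^\top+e_ke_j^\top),
$$

where $e_j,e_k$ are unit coordinate vectors. It is symmetric, vanishes at $0$, and maps $v$ to $2v_jv_kh$. ∎

**Lemma 3.** *Let $L$ be smooth with $L(0)>0$ and $\nabla L(0)=0$, and let $\mathcal G(x)\succ0$ be smooth and symmetric. There is a smooth $r$ with $\frac12|r|^2=L$ and $r'^\top r'=\mathcal G$.*

*Proof.* Put $\varrho=\sqrt{2L}$. On a small ball, $(\mathcal G-\nabla\varrho\nabla\varrho^\top)/\varrho^2$ is a Riemannian metric. Every smooth Riemannian manifold has a smooth isometric embedding in some $\mathbb R^\ell$ [10], so this metric equals $\sigma'^\top\sigma'$ for a smooth map $\sigma$. The map

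$$
s=\ell^{-1/2}\big(\cos(\sqrt\ell\,\sigma_j),\ \sin(\sqrt\ell\,\sigma_j)\big)_{j=1}^\ell
$$

satisfies $|s|=1$, $s^\top s'=0$ and $s'^\top s'=\sigma'^\top\sigma'$. Take $r=\varrho s$. ∎

Let $q(u)$ be the vector of all monomials of degree two and three in the entries of $u$. Its linearization error is

$$
\hat n(u,v)=q(v)+q'(v)(u-v)-q(u).
$$

The next lemma shows that every second-order function of the step can be read off this error.

**Lemma 4.** *For every smooth $\Psi(u,v)=O(|u-v|^2)$ there is a smooth matrix function $\Gamma$ with $\Psi(u,v)=\Gamma(u,\hat n)\,\hat n$, where $\hat n=\hat n(u,v)$.*

*Proof.* Put $\zeta=u-v$. Taylor's formula gives

$$
\hat n_\alpha=-\zeta^\alpha\quad(|\alpha|=2),\qquad \hat n_\alpha=2\zeta^\alpha-\tfrac12\zeta^\top q_\alpha''(u)\zeta\quad(|\alpha|=3).
$$

Thus $q(\zeta)$ is linear in $\hat n$, with coefficients affine in $u$. It suffices to write $\Psi=\Gamma_0(u,q(\zeta))\,q(\zeta)$.

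Regard $\Psi$ as a function of $(u,\zeta)$, extend it by a cutoff, and split it according to its parity in each $\zeta_j$. The part of parity $\epsilon\in\{0,1\}^{Nn_u}$ is $\zeta^\epsilon$ times a smooth function that is even in every $\zeta_j$. Such a function is a smooth function $\Psi_\epsilon$ of $u$ and the squares $\zeta_j^2$ [12], [13].

For $|\epsilon|\le1$, the bound $O(|\zeta|^2)$ forces $\Psi_\epsilon(u,0)=0$. In that case $\Psi_\epsilon$ is a sum of terms $\zeta_j^2$ times functions of the same kind. Hence $\Psi$ is a sum of monomials in $\zeta$ of degree at least two, each multiplied by a smooth function of $(u,q(\zeta))$. Every such monomial is a product of entries of $q(\zeta)$. ∎

**Theorem 1.** *Fix $N$ and $n_u$. Two smooth maps $S,D$ fixing $0\in\mathbb R^{Nn_u}$ are, near $0$, the SS and DDP maps of a smooth OCP (1) with regular solution $u^*=0$ and some state dimension if and only if (A) and (B) hold.*

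*Given in addition any smooth $\Psi(u,v)=O(|u-v|^2)$, the OCP can be chosen such that MS, started from a feasible guess, satisfies*

$$
u^{k+1}=S(u^k)+\Psi(u^k,u^{k-1}),\qquad u^{-1}:=u^0, \tag{2}
$$

*as long as the controls stay near $0$. One can take polynomial dynamics that depend only on $N$ and $n_u$, stage costs $\frac12(|x_i|^2+|u_i|^2)$, and a terminal cost $\frac12|r(x_N)|^2$.*

*Proof.* Necessity is Lemma 1. For sufficiency, take $G,H_0$ from Lemma 2 and $\Gamma$ from Lemma 4. Let $P$ select the entries of degree two from $q$. Let $B(u)$ be the matrix for which $B(u)Pq(s)$ has the blocks $B_i(u)[s_{<i}]$.

*Dynamics.* The state $x=(a,b,z)$ has one entry for each entry of $(u,Pq(u),q(u))$, and $x_0=0$. The map $f_i$

- copies all entries written so far,
- writes $u_i$ into $a$,
- writes into $b$ the monomials that involve $u_i$ and no later control,
- writes all of $z$ if $i=N-1$, and
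- sets the unwritten entries to zero.

Monomials are evaluated from $a$ and $u_i$. A feasible trajectory ends at $x_N=(u,Pq(u),q(u))$. The DDP feedback can see $b$ but not $z$, and this will separate DDP from MS.

*Cost.* Under both the nonlinear and the linearized dynamics, $x_i$ and $u_i$ consist of entries of $x_N$ and zeros. The stage costs therefore sum to a fixed quadratic form $\frac12x_N^\top Qx_N$.

For a tangent vector $\dot x=(\dot a,\dot b,\dot z)$ at $x$, put $e=\dot b-P\dot z$ and $\nu=\dot z-q'(a)\dot a$. Define the positive definite metric

$$
|\dot x|^2_{\mathcal G(x)}=\big|\dot a-B(a)e+\Gamma(a,z-q(a))\,\nu\big|^2_{G(a)}+|e|^2+|\nu|^2 .
$$

Choose $c$ with $c\,\mathcal G(0)\succ Q$. Lemma 3 gives $r$ with

$$
\tfrac12|r|^2=1+\tfrac c2a^\top H_0a-\tfrac12x^\top Qx,\qquad r'^\top r'=c\,\mathcal G-Q .
$$

The reduced objective is $1+\frac c2u^\top H_0u$ and the reduced GGN Hessian is $cG(u)$, so $0$ is a regular solution. Up to a constant and the factor $c$, the QP objective is

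$$
(H_0\bar a)^\top(a-\bar a)+\tfrac12|x_N-\bar x_N|^2_{\mathcal G(\bar x_N)}. \tag{3}
$$

*Tail problems.* Consider an iterate in which the written entries of $a$ agree with $\bar u$ at every stage, and $\bar b=P\bar z$ at stage $N$. Feasible points have this property. Put $\bar n=\bar z-q(\bar u)$.

Apply the controls $\bar u+s$, using the nonlinear dynamics to reach $x_i$, where $i\le N-1$, and the linearized dynamics afterwards. The final state is

$$
a=\bar u+s,\qquad z=q(\bar u)+q'(\bar u)s,\qquad b=Pz+e^{(i)}. \tag{4}
$$

Here $e^{(i)}$ contains $s^\alpha$ for the monomials of degree two in $s_{<i}$, and zeros elsewhere. For $\dot x=x_N-\bar x_N$ we get $e=e^{(i)}$ and $\nu=-\bar n$, and neither depends on $s_{\ge i}$. Insert this and $H_0\bar u=-G(\bar u)\Delta$ into (3). The tail problem becomes

$$
\min_{s_{\ge i}}\ \big|s-\Delta-B(\bar u)e^{(i)}-\Gamma(\bar u,\bar n)\bar n\big|^2_{G(\bar u)}. \tag{5}
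$$

*Single and multiple shooting.* For $i=0$ we have $e^{(0)}=0$, so the QP step is $s=\Delta+\Gamma(\bar u,\bar n)\bar n$. At a feasible point $\bar n=0$, so the SS map is $S$. By (4), the next MS iterate again has the assumed property, with $\bar n$ replaced by $\hat n(\bar u+s,\bar u)$. Lemma 4 now gives (2).

*DDP.* Here $\bar n=0$. Suppose that the forward sweep has produced $s_j=\Delta_j+B_j(\bar u)[s_{<j}]$ for all $j<i$. Then the first $i$ blocks of the vector in (5) vanish, and the minimizer makes the remaining blocks vanish too. Hence $s_i=\Delta_i+B_i(\bar u)[s_{<i}]$. This recursion determines $s$, and by (B) it is solved by $D(\bar u)-\bar u$. ∎

### C. Contraction Rate Zero

The *R-order* of a sequence $u^k\to0$ is $\liminf_k(-\log|u^k|)^{1/k}$. It is $\infty$ if the sequence terminates at $0$. The *order of a method* is the infimum of the R-orders over feasible guesses with $|u^0|<\varepsilon$, in the limit $\varepsilon\to0$.

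For integers $N\ge1$ and $m\ge2$, define

$$
p=p(N,m)=(2^{N-1}m)^{1/N}\ge2,\qquad \omega_i=(p/2)^{N-1-i}\ge1 .
$$

Then $p\omega_0=m$ and $p\omega_i=2\omega_{i-1}$. Put $[z]_i=|z_i|^{1/\omega_i}$ and $[z]=\max_i[z]_i$. These quantities are subadditive. The map

$$
\mu(z)=(z_{N-1}^m,z_0^2,\dots,z_{N-2}^2)
$$

on $\mathbb R^N$ satisfies $[\mu(z)]_i=[z]_{i-1}^p$, with indices modulo $N$.

**Lemma 5.** *Let $0<t\le1/64$, $L_j=4(t/4)^{p^j}$ and $U_j=(4t)^{p^j}/4$, so that $L_0=U_0=t$. Then $(2U_j)^p\le U_{j+1}$. If $[z]_i\in[L_j,U_j]$ for all $i$ and $[e]\le U_{j+1}$, then $[\mu(z-e)]_i\in[L_{j+1},U_{j+1}]$ for all $i$.*

*Proof.* From $p\ge2$ we get $(2U_j)^p\le U_{j+1}$ and $(L_j/2)^p\ge L_{j+1}$. From $(4t)^p\le t/4$ we get $U_{j+1}\le L_j/2$. Thus $[z-e]_i\in[L_j/2,2U_j]$, and the claim follows. ∎

**Theorem 2.** *Consider smooth OCPs at regular solutions with $\kappa=0$.*

(i) *The orders of MS, SS and DDP are at least $\sqrt2$, $2$ and $2$.*

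(ii) *Let $N\ge2$ be the horizon and $m\ge2$ an integer. If one of the maps $S,D$ is $O(|u|^m)$, the other has order at least $p(N,m)$. This bound is attained in both directions for all $N$ and $m$.*

(iii) *For any $p_1,p_2,p_3\in\{p(N,m):N,m\ge2\}\cup\{\infty\}$, there is an OCP with scalar controls on which the orders of MS, SS and DDP are exactly $(\sqrt{p_1},p_2,p_3)$. The methods of order $\infty$ terminate finitely.*

*In particular, over all horizons, the closure of the set of attainable triples is $[\sqrt2,\infty]\times[2,\infty]^2$.*

*Proof.* (i) Since $J$ is diagonalizable, $J=0$. Hence $S$ and $D$ are $O(|u|^2)$. For MS, put $E=|u|+|n|$. Lemma 1(b) gives $u^+=O(|u|^2+|n|)$ and $n^+=O(E^2)$. So $E^+=O(E)$ and $E^{++}=O(E^2)$.

(ii) Let $T=O(|u|^m)$ be one map and $\tilde T$ the other. By (B) and its symmetry,

$$
|\tilde T_i(u)|\le C(|u|^m+|u_{<i}|^2)\le C'[u]^{p\omega_i}.
$$

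Thus $[\tilde T(u)]=O([u]^p)$, which gives the bound.

For attainment, take scalar controls and

$$
T(u)=(u_{N-1}^m,0,\dots,0),\qquad \tilde T(u)=\mu(u-T(u)).
$$

The first components agree, and $\tilde T_i-T_i=(T(u)-u)_{i-1}^2$ for $i\ge1$. So Theorem 1 applies with either map in the role of $S$. Start $\tilde T$ at $u_i^0=t^{\omega_i}$. Since $[T(u)]\le[u]^p$, Lemma 5 gives $[u^j]_i\in[L_j,U_j]$ for all $i$ and $j$. This sequence has R-order $p$, and $t$ is arbitrarily small.

(iii) We give three building blocks. In each, one method has the desired order and the other two terminate. Note that $T\circ T=0$.

*Slow DDP.* Take $S=T$, $D=\tilde T$ and $\Psi=0$.

*Slow SS.* Take $S=\tilde T$ and $D=T$. Write $S(u)=\Theta(u)u$ with $\Theta$ smooth and $\Theta(0)=0$, and let $R$ be the local inverse of $v\mapsto S(v)-v$. Put

$$
\Psi(u,v)=-\Theta\big(S(R(u-v))\big)\,u=O(|u-v|^2).
$$

In (2) we get $u^1=S(u^0)$ and hence $u^2=S(u^1)-\Theta(u^1)u^1=0$. All later iterates vanish because $\Psi(0,v)=0$.

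*Slow MS.* Take $S=D=0$ and $\Psi(u,v)=\mu(v-u)$, so that $u^{k+1}=\mu(u^{k-1}-u^k)$. If $[u^0]\le t$, induction with $(2U_j)^p\le U_{j+1}$ gives $[u^{2j-1}],[u^{2j}]\le U_j$. The order is therefore at least $\sqrt p$. For $u_i^0=t^{\omega_i}$, Lemma 5 with $z=u^{2j}$ and $e=u^{2j+1}$ also gives $[u^{2j}]_i\ge L_j$. So the order equals $\sqrt p$.

Finally, concatenate the control vectors of the blocks in time. This preserves (A), (B) and the condition on $\Psi$, and each method has the minimum of its orders on the blocks. For an order $\infty$, replace the corresponding block by $S=D=\Psi=0$. The last claim follows because the numbers $2(m/2)^{1/N}$ are dense in $[2,\infty]$. ∎

### D. Contraction Rate One

By Lemma 1, every eigenvalue of $J$ is an eigenvalue of the Jacobian of each method. So all three are unstable if $J$ has an eigenvalue below $-1$. The next theorem treats the remaining cases.

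**Theorem 3.**

(i) *Let $0$ be a stationary point of a smooth OCP with $G(0)\succ0$, and let all eigenvalues of $J$ exceed $-1$. The matrix $H$ may be singular. Then each of the three methods is locally asymptotically stable if and only if $0$ is both a local minimizer and an isolated stationary point of $\varphi$.*

(ii) *Assign to each method an integer $j\ge1$ or the label "unstable". There is a smooth OCP with $N=2$, $n_u=1$ and a regular solution with $\kappa=1$ on which the following holds. A method with label $j$ converges from all nearby feasible guesses, and its error from $u^0=(t,t)$ is $\Theta(k^{-1/(2j)})$ for every small $t\neq0$. An unstable method leaves a fixed neighbourhood from every such $u^0$.*

*Proof.* (i) By Lemma 1, the control step of each method is $s=\Delta+O(|\Delta|^2+|n|)$, where $n=0$ for SS and DDP. The eigenvalue assumption means $H\prec2G(0)$. So near the origin,

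$$
\varphi(u+s)-\varphi(u)=-\Delta^\top G(u)s+\tfrac12s^\top Hs+o(|s|^2)\le-c|\Delta|^2+C|n|^2
$$

with $c,C>0$. By Lemma 1(b), the function $W=\varphi(u)+2C|n|^2$ then satisfies $W^+-W\le-c'(|\Delta|^2+|n|^2)$ with $c'>0$.

A local minimizer that is an isolated stationary point is strict. In that case $W$ is a strict Lyapunov function. Conversely, asymptotic stability excludes other nearby stationary points, since they are fixed points. It also gives $\varphi(u^0)\ge\lim_kW^k=\varphi(0)$ for all nearby $u^0$.

(ii) For each method define $g(y)=-y+y^{2j+1}$ if its label is $j$. If it is unstable, define $g(y)=-y-y^3$ and set $j=1$. Call these maps $g_M,g_S,g_D$. With $y=y(u)=(u_0+u_1)/2$, take

$$
\begin{aligned}
S(u)&=g_S(y)\,(1,1),\\
D(u)&=S(u)+\big(0,\ 2h_D(g_S(y)-u_0)\big),\\
\Psi(u,v)&=h_M\big(y(u)-y(v)\big)\,(1,1).
\end{aligned}
$$

For $k\ge1$, each method satisfies $y^{k+1}=F(y^k,y^{k-1})$, where

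$$
F_S=g_S(y),\qquad F_D=g_S(y)+h_D(g_S(y)-g_S(z)),\qquad F_M=g_S(y)+h_M(y-z).
$$

Define $h_D$ and $h_M$ by requiring $F(g(z),z)=g(g(z))$ for the respective method. This is possible because their arguments are then $\pm2z+O(z^3)$. Both functions are smooth and vanish to third order. Theorem 1 applies, and $J$ has the eigenvalues $-1$ and $0$.

Fix a method and put $e^k=y^{k+1}-g(y^k)$. The function $F(y,z)-g(y)$ vanishes for $y=g(z)$, and its $y$-derivative vanishes at the origin. Hence $|e^{k+1}|\le|e^k|/2$ while the $y^k$ stay in a small interval $[-\varepsilon,\varepsilon]$.

For a method with label $j$, this gives

$$
|y^{k+1}|\le|y^k|-|y^k|^{2j+1}+2^{-k}|e^0|.
$$

So $|y^k|\le|y^0|+2|e^0|$ and $y^k\to0$. Since $|u^{k+1}|=O(|y^k|+|y^{k+1}|)$, the controls converge too.

Now let $u^0=(t,t)$, so that $e^0=O(t^3)$. Choose $\eta>0$ with $(1-2\eta)^{2j+1}\ge3/4$, then $\varepsilon$ with $\varepsilon^{2j}\le\eta$, and then $t$ with $|e^0|\le\eta|t|$. Suppose that all $y^k$ lie in $[-\varepsilon,\varepsilon]$. By induction, $|e^k|\le\eta|y^k|$ and $|y^{k+1}|\ge(1-2\eta)|y^k|$. Therefore $|e^k|/|y^k|^{2j+1}\to0$, and

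$$
|y^{k+1}|=|y^k|\mp(1+o(1))\,|y^k|^{2j+1}.
$$

For label $j$ the sign is negative, so $|y^{k+1}|^{-2j}-|y^k|^{-2j}\to2j$. This gives the stated error. For an unstable method the sign is positive, which contradicts $0<|y^k|\le\varepsilon$. ∎

### E. Squared Hinge Penalties

The last construction is explicit. Take $N=2$, scalar controls and no stage costs. With $x_1=(a,b)$ and $x_2=(\xi_0,\xi_1,s)$, padded with zeros to equal length, let

$$
\begin{aligned}
x_1&=(u_0,\ u_0^2),\\
x_2&=\big(a,\ \ u_1-\gamma(b-a^2),\ \ \sigma(a,u_1)+(\beta_0a+\beta_1u_1)(b-a^2)\big),\\
l_2&=s+\tfrac12|\xi|^2+\tfrac\tau2\big((\xi_0)_+^2+(\xi_1)_+^2+(-\xi_0-\xi_1)_+^2\big).
\end{aligned} \tag{6}
$$

Here $t_+=\max(0,t)$ and $\sigma$ is a polynomial. Let $M(\xi)\succeq I$ be the Hessian of $l_2$ in $\xi$, where a hinge counts as active if its argument is positive. The quadratic model of $l_2$ at $\bar\xi$ is $s+\frac12\xi^\top M(\bar\xi)\xi$.

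The linearization of $b-a^2$ vanishes at the linearized state $x_1$, and it equals $\delta_0^2$ at the simulated one. In particular, $\xi=u$ at all iterates obtained from a feasible guess. The QP thus minimizes

$$
\tfrac12u^\top M(\bar u)u+\big(\nabla\sigma(\bar u)+(\bar b-\bar a^2)\beta\big)^\top u,\qquad \beta=(\beta_0,\beta_1).
$$

The tail problem of DDP has the same objective, up to a constant, with $u_1-\gamma\delta_0^2$ in place of $u_1$. After an MS step, $\bar b-\bar a^2=-(u_0^k-u_0^{k-1})^2$. Hence

$$
\begin{aligned}
\text{SS:}\quad &S(u)=-M(u)^{-1}\nabla\sigma(u),\\
\text{DDP:}\quad &D(u)=S(u)+\big(0,\ \gamma(S_0(u)-u_0)^2\big),\\
\text{MS:}\quad &u^{k+1}=S(u^k)+(u_0^k-u_0^{k-1})^2\,M(u^k)^{-1}\beta .
\end{aligned} \tag{7}
$$

**Theorem 4.** *Let $\mathcal A$ be any subset of $\{\mathrm{MS},\mathrm{SS},\mathrm{DDP}\}$. The data in (6) can be chosen such that $\varphi$ is strongly convex near its local minimizer $u^*=0$, which lies on all three kinks, and the following holds.*

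(i) *Every method in $\mathcal A$ converges R-linearly from all feasible guesses close to $0$.*

(ii) *There is an $\varepsilon>0$ such that, for every other method and every feasible guess in the open cone $-u_1<u_0<-u_1/2$, the error $\|u^k\|_\infty$ grows by a factor of at least $3/2$ per iteration until it exceeds $\varepsilon$.*

*Proof.* Take $\tau=100$, $\beta_0=0$ and $\sigma(u)=-2u_0u_1-\alpha u_1^3/3$. Call $\beta_1$ the coefficient of MS and $\gamma$ that of DDP.

- If $\mathrm{SS}\notin\mathcal A$, set $\alpha=0$. Give MS and DDP the coefficient $1$ if they are in $\mathcal A$, and $0$ otherwise.
- If $\mathrm{SS}\in\mathcal A$, set $\alpha=1$. Give MS and DDP the coefficient $0$ if they are in $\mathcal A$, and $-9$ otherwise.

At every $u\ne0$ some hinge is active. Up to $O(|u|)$ and a swap of coordinates, the piecewise Hessian of the $C^1$ function $\varphi$ therefore dominates

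$$
\begin{pmatrix}101&-2\\-2&1\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}101&98\\98&101\end{pmatrix}.
$$

Both matrices are positive definite, which proves strong convexity.

Put $\rho_k=\max(|u^k|,|u^{k-1}|)$ and $\vartheta=2/101$. All three methods satisfy

$$
u^{k+1}=2M(u^k)^{-1}(u_1^k,u_0^k)+O(\rho_k^2),
$$

so $\rho_{k+1}\le3\rho_k$ while $\rho_k$ is small.

On the half-plane $u_0+u_1\ge0$ we have $M=\operatorname{diag}(m_0,m_1)$, where $m_i=101$ if $u_i>0$ and $m_i=1$ otherwise. There the remainder is $(0,\eta)$, with

$$
\eta=\frac{\alpha (u_1^k)^2}{m_1}+\begin{cases}0&\text{SS},\\ \gamma(u_0^{k+1}-u_0^k)^2&\text{DDP},\\ \beta_1(u_0^k-u_0^{k-1})^2/m_1&\text{MS}.\end{cases}
$$

The half-plane consists of the open positive quadrant and the *wedge* of points with one component $P\ge0$ and the other $Z\in[-P,0]$. On the wedge, counting the origin as type 0, the iteration is

$$
\text{type 0: }(P,Z)\mapsto(\vartheta Z,\ 2P+\eta),\qquad \text{type 1: }(Z,P)\mapsto(2P,\ \vartheta Z+\eta). \tag{8}
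$$

So the error roughly doubles until a positive $\eta$ switches on a second hinge.

(ii) The initial guess has type 1. We show by induction that, while $P^k\le\varepsilon$, the iterates stay in the wedge, alternate in type, and satisfy $\frac32P^k\le P^{k+1}\le3P^k$.

The induction hypothesis gives $\rho_k\le2P^k$, so $|\eta|\le\vartheta P^k/2$ for small $\varepsilon$. By (8), it only remains to check that $\vartheta Z+\eta\le0$ at type 1 iterates. For $k=0$ this follows from $Z<-P/2$. At later type 1 iterates,

$$
|u_0^{k+1}-u_0^k|\ge2P^k,\qquad |u_0^k-u_0^{k-1}|\ge P^{k-1}\ge P^k/3. \tag{9}
$$

Our choice of coefficients then gives $\eta\le0$.

(i) Now $\eta\ge0$ on the half-plane. We follow the iterates through three regions.

*Outside the half-plane.* Here $M\succeq I+100\,\mathbf 1\mathbf 1^\top$, so $|\mathbf 1^\top M^{-1}v|\le|v|/10$ by the Cauchy-Schwarz inequality. Thus

$$
|\mathbf 1^\top u^{k+1}|\le0.2|u^k|+O(\rho_k^2),\qquad |u^{k+1}|\le2|u^k|+O(\rho_k^2).
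$$

Suppose that $u^{k+1}$ is also outside. If it has no positive component, then $|u^{k+1}|\le|\mathbf 1^\top u^{k+1}|$. Otherwise two hinges are active and $M(u^{k+1})\succeq30I$. In both cases $|u^{k+2}|\le0.4|u^k|+O(\rho_k^2)$.

For small $\rho_0$, induction gives $|u^k|\le5\cdot0.7^k\rho_0$ up to and including the first iterate in the half-plane. So the iterates converge R-linearly or reach the half-plane with $\rho_k\le5\rho_0$.

*In the wedge.* By (8), the iterates can leave the wedge only for the open positive quadrant. Until then, $P$ at least doubles in every step and $Z\ge-5\rho_0$.

From the second wedge iterate on we have $\rho_k\le2P^k$, and hence $P^{k+1}\le3P^k$ while $P^k$ is small. From the third on, (9) therefore holds at type 1 iterates and gives $\eta\ge P^2/909$. Such an iterate is mapped into the quadrant once $P^2/909>5\rho_0$. Since $\rho_k$ grows at most threefold per step, the iterates either terminate at $0$ or enter the quadrant with $\rho_k=O(\sqrt{\rho_0})$. In particular, they stay small.

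*In the quadrant.* Here $u^{k+1}=\vartheta(u_1^k,u_0^k)+(0,\eta)$ with $0\le\eta=O(\rho_k^2)$. The quadrant is invariant and $|u^{k+1}|\le\rho_k/2$, so the iterates converge R-linearly. ∎

## IV. Further Remarks & Discussion

### A. Quadratic Costs

The terminal residual in Theorem 1 can be moved into the dynamics. Append a stage $x_{N+1}=r(x_N)$ with terminal cost $\frac12|x_{N+1}|^2$, and a dummy control that enters only through the cost $\frac12|u_N|^2$. The iterates of $u_0,\dots,u_{N-1}$ do not change. With one more stage, the examples of Theorems 2 and 3 therefore occur for convex quadratic costs, which is the usual setting of iLQR.

### B. Scope

Theorem 1 is an exact characterization for the pair SS and DDP. For MS it is a realization result only, since a general MS iteration can have a longer memory than (2). The construction uses $O((Nn_u)^3)$ states, and $r$ is not explicit.

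The examples concern special solutions, as they must. If the data are smooth near a regular solution and $0<\kappa<1$, the three methods converge at the same rate by [1]. This includes squared hinge penalties whenever the solution avoids their kinks. We make no claims about methods with a line search.

## V. Numerical Illustration

The following values are obtained directly from (7).

First take $\tau=0$, $\sigma=0$, $\gamma=0$ and $\beta=(1,0)$ in (6). The problem is smooth with $\kappa=0$, and SS and DDP solve it in one iteration. MS follows $u_0^{k+1}=(u_0^k-u_0^{k-1})^2$, which has order $\sqrt2$ by the "slow MS" argument with $\mu(z)=z^2$. From $u_0^0=0.1$, its next iterates are

$$
0,\quad 10^{-2},\quad 10^{-4},\quad 9.8\cdot10^{-5},\quad 4.0\cdot10^{-12},\quad 9.6\cdot10^{-9},\quad 9.2\cdot10^{-17},\quad 9.2\cdot10^{-17}.
$$

Next take the data of Theorem 4 with $\mathcal A=\{\mathrm{MS},\mathrm{DDP}\}$ and $u^0=10^{-3}(-0.8,\,1)$. The table shows $10^3\|u^k\|_\infty$.

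| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| SS | 1 | 2 | 4 | 8 | 16 | 32 |
| DDP | 1 | 2 | 4.0 | 8.0 | 0.22 | 0.0044 |
| MS | 1 | 2 | 4.0 | 8.0 | 0.16 | 0.0032 |

The methods nearly coincide for three iterations. At $k=3$, their second-order differences have activated a second hinge for DDP and MS, but not for SS.

## VI. Conclusions and Outlook

At regular solutions of smooth problems, a common Jacobian and the causality condition (B) are all that links the SS and DDP maps, and MS can carry an independent second-order memory term. As a result, the equal-rate theorem of [1] extends neither to superlinear orders, nor to stability at the eigenvalue $-1$, nor to solutions on the kinks of squared hinge penalties. It remains open to characterize the attainable iterations for a fixed state dimension, and to find the corresponding converse for exact Hessians.
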